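# The Worst-Case Exponential Loss of Parameterized Interpolation near a Passive One-Port

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate the parameterized spectral zero interpolation of Benner, Goyal and Van Dooren can be made by tuning its shift and its selection of spectral zeros. We consider scalar systems of degree $n$ near a fixed strictly passive system $Z_0$ of degree $r$. We assume that, as the shift grows, $Z_0$ loses passivity before its shifted feedthrough vanishes. In the worst case, the error of the best interpolant of order $r$ exceeds the optimal $H_\infty$ error by a factor $\Gamma^{n+o(n)}$, where $\Gamma>1$ is given by a Green capacity. The lower bound holds for all shifts and all selections at once, and an order proportional to $n$ can be needed to match the accuracy of $Z_0$ itself. The upper bound holds in an exponentially small neighborhood of $Z_0$, for a set of shifts whose measure is bounded below. For $Z_0(s)=(3s+4)/(2s+3)$ we find $\Gamma=e^\pi$.

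**Keywords:** passive systems, spectral zeros, model reduction, lower bounds, Green capacity

**Novelty statement:**

- We construct nearly reducible passive systems for which no shift and no selection of few spectral zeros gives an accurate model.
- We prove a local error bound for well chosen shifts, with the same exponential rate, for scalar systems satisfying the assumption above.
- We compute this rate for a family of first order circuits.

## 1 Introduction

This paper concerns the reduction of passive systems with one input and one output,

$$\dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\qquad y(t)=Cx(t)+Du(t),$$

where $A\in\mathbb R^{n\times n}$, $B,C^{\mathsf T}\in\mathbb R^n$ and $D\in\mathbb R$. The model is assumed minimal, and its transfer function is $Z(s)=C(sI-A)^{-1}B+D$.

Antoulas [1] and Sorensen [13] showed that interpolation in spectral zeros preserves passivity. Fanizza et al. [6] identified the resulting model as the central solution of a Nevanlinna–Pick problem, and obtained better models by tuning the interpolation points and the spectral zeros. A selection rule based on dominance was proposed in [10]. Building on the study of the passivity radius in [11], Benner, Goyal and Van Dooren [4] added a real shift $\xi$ and a selection rule based on Cholesky pivoting. In their circuit experiment the error tends to decrease with $\xi$, but it stays far above the optimal error. This leaves open whether better choices of the shift and of the zeros could close the gap. Error bounds are known for other passivity preserving methods, such as positive real balanced truncation [9] and reduction of a spectral factor [5]. We are not aware of an earlier upper or lower bound that compares the best shifted interpolant with the best reduced model.

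We settle this question, up to subexponential factors, near any strictly passive scalar $Z_0$ of degree $r\ge1$ that satisfies condition (3.1) below. It suffices, for instance, that $\operatorname{Re}Z_0(\imath\omega)<Z_0(\infty)$ at one frequency. We associate a number $\Gamma>1$ with $Z_0$ and prove three results.

1. For $1<\beta<\Gamma$ and large $n$, there is a strictly passive system of degree at most $n$, at distance $\beta^{-n}$ from $Z_0$, all of whose interpolants of order $k$ have error at least $M^{-k}-\beta^{-n}$.
2. For $\beta>\Gamma$, every stable system of degree $n>r$ within $\beta^{-n}/M$ of $Z_0$ has an interpolant of order $r$ whose error is at most $M\beta^n$ times the optimal one.
3. For a family of first order circuits, $\Gamma$ is given by elliptic integrals and takes every value in $(1,\infty)$.

The constant $M$ depends on neither $n$ nor $k$. The link between capacities and the growth of rational functions goes back to Zolotarev and Gonchar; see [3, 8]. Our averaging arguments are variants of Cartan's lemma. The new part is their application to interpolation points that depend on both the system and the shift.

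We write $\mathbb C_-$ for the open left half plane. A real proper rational function is called *stable* if its poles lie in $\mathbb C_-$. The set of stable functions of McMillan degree at most $n$ is $\mathcal R_n$, the $H_\infty$ norm is $\|\cdot\|$, and

$$d_r(Z):=\inf_{Y\in\mathcal R_r}\|Z-Y\|.$$

Section 2 recalls the method and derives two properties of its interpolants. Section 3 defines $\Gamma$. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 contains examples, and Section 7 concludes.

## 2 Passive systems and shifted interpolants

A stable function $Z$ is *strictly passive* if $\operatorname{Re}Z(\imath\omega)>0$ for all $\omega\in\mathbb R\cup\{\infty\}$. The shifted function and its model are

$$Z_\xi(s):=Z(s-\tfrac\xi2)-\tfrac\xi2,\qquad \{A_\xi,B,C,D_\xi\}:=\{A+\tfrac\xi2I,\,B,\,C,\,D-\tfrac\xi2\}.$$

For strictly passive $Z$, let $\Xi(Z)$ be the supremum of the shifts for which $Z_\xi$ is strictly passive. Then $0<\Xi(Z)\le 2D$, and $Z_\xi$ is strictly passive for $0\le\xi<\Xi(Z)$.

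**Definition 1.** Let $0\le\xi<2D$. Suppose that $U,V\in\mathbb R^{n\times k}$, $W\in\mathbb R^{1\times k}$ and $R\in\mathbb R^{k\times k}$ satisfy the deflating subspace equations

$$A_\xi V+BW=VR,\qquad A_\xi^{\mathsf T}U+C^{\mathsf T}W=-UR,\qquad B^{\mathsf T}U+CV+2D_\xi W=0.\tag{2.1}$$

Suppose also that the spectrum of $R$ lies in the open right half plane and that $\hat X:=-U^{\mathsf T}V\succ0$. The transfer function $\hat Z$ of

$$\{\hat A,\hat B,\hat C,\hat D\}:=\{-\hat X^{-1}U^{\mathsf T}AV,\,-\hat X^{-1}U^{\mathsf T}B,\,CV,\,D\}$$

is called an *interpolant of $Z$ of order $k$ with shift $\xi$*.

This definition covers every selection of spectral zeros, including multiple ones. It also covers the shifts beyond $\Xi(Z)$ that are proposed in [4, Section 4]. We use the following facts from [4, Theorem 4, its proof, and Remark 2], which extend [13].

**Theorem 1.** *In Definition 1, the matrix $\hat A_\xi=R-\hat BW$ has its spectrum in $\mathbb C_-$, the function $\hat Z_\xi$ is strictly passive, and*

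$$\hat Z_\xi(s)+\hat Z_\xi(-s)=2D_\xi\,\hat G(s)\hat G(-s),\qquad \hat G(s):=1-W(sI-\hat A_\xi)^{-1}\hat B.$$

*If $Z_\xi$ is strictly passive, then $\hat X\succ0$ for every self-conjugate selection of right half plane spectral zeros.*

We will work in the unshifted variable, so we put

$$\Psi_Z(s,\xi):=Z(s)+Z(-s-\xi)-\xi .$$

The zeros of $\Psi_Z(\cdot,\xi)$ are the spectral zeros of $Z_\xi$, translated by $-\xi/2$. They are symmetric under $s\mapsto-s-\xi$. The next lemma states the interpolation conditions of [4] in a form that includes multiplicities and allows non-minimal reduced models.

**Lemma 1.** *If $\hat Z$ is an interpolant of $Z$ with shift $\xi$, then $(Z-\hat Z)/\Psi_{\hat Z}(\cdot,\xi)$ is analytic at every zero of $\Psi_{\hat Z}(\cdot,\xi)$.*

*Proof.* Stability of $Z$ will not be used, so we may replace $Z$ by $Z_\xi$ and take $\xi=0$. Write $\Phi=\Psi_Z(\cdot,0)$ and $\hat\Phi=\Psi_{\hat Z}(\cdot,0)$. The first two equations in (2.1) give

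$$\hat XR+R^{\mathsf T}\hat X=W^{\mathsf T}CV-U^{\mathsf T}BW.$$

Let $Rx=\lambda x$ with $x\ne0$. Then $Wx\neq0$, since otherwise $2\operatorname{Re}\lambda\;x^{\mathsf H}\hat Xx=0$. By (2.1), $B$ lies in the range of $A-\lambda I$ and $C^{\mathsf T}$ lies in the range of $A^{\mathsf T}+\lambda I$. Minimality implies that neither $\lambda$ nor $-\lambda$ is an eigenvalue of $A$.

Put $w(s)=W(sI-R)^{-1}$. From (2.1) and $\hat A+\hat BW=R$ we obtain

$$\begin{aligned}
(Z(s)-D)\,w(s)&=CV(sI-R)^{-1}-C(sI-A)^{-1}V,\\
(Z(-s)-D)\,w(s)&=B^{\mathsf T}U(sI-R)^{-1}-B^{\mathsf T}(sI+A^{\mathsf T})^{-1}U,\\
(\hat Z(s)-D)\,w(s)&=CV(sI-R)^{-1}-CV(sI-\hat A)^{-1}.
\end{aligned}$$

Together with the third equation in (2.1), this shows that $\Phi w$ and $(Z-\hat Z)w$ are analytic at $\lambda$. Now $1/\hat G=1+w\hat B$, and in particular $1/\hat G(-s)$ is analytic in the right half plane. By Theorem 1, $\Phi/\hat\Phi$ and $(Z-\hat Z)/\hat\Phi$ are therefore analytic at $\lambda$. So is

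$$\frac{(Z-\hat Z)(-s)}{\hat\Phi(-s)}=\frac{\Phi(s)}{\hat\Phi(s)}-1-\frac{(Z-\hat Z)(s)}{\hat\Phi(s)} .$$

Every zero of $\hat\Phi$ is $\pm\lambda$ for an eigenvalue $\lambda$ of $R$, which completes the proof. ∎

We also need the known description of an interpolant by its data; compare [1, 6]. Let $\mathbf 1$ be the vector of ones.

**Lemma 2.** *Let $0\le\xi<2D$. Let $\lambda_1,\dots,\lambda_k$ be a self-conjugate set of distinct zeros of $Z_\xi(s)+Z_\xi(-s)$ in the open right half plane, such that no $\pm\lambda_j$ is a pole of $Z_\xi$. Put $z_j=Z_\xi(\lambda_j)$ and $\Lambda=\operatorname{diag}(\lambda_j)$, and suppose that*

$$P:=\left[\frac{\bar z_i+z_j}{\bar\lambda_i+\lambda_j}\right]_{i,j=1}^k\succ0 .$$

*Then $Z$ has an interpolant of order $k$ with shift $\xi$, given by*

$$\hat Z_\xi(s)=D_\xi+(z-D_\xi\mathbf 1)^{\mathsf T}(sI-\Lambda+v\mathbf 1^{\mathsf T})^{-1}v,\qquad v:=P^{-1}(\bar z+D_\xi\mathbf 1).\tag{2.2}$$

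*The spectrum of $\Lambda-v\mathbf 1^{\mathsf T}$ lies in $\mathbb C_-$, and $\hat Z=Z$ if $k=\deg Z$. The condition $P\succ0$ holds whenever $Z_\xi$ is strictly passive.*

*Proof.* Equations (2.1) are solved by $R=\Lambda$, $W=\mathbf 1^{\mathsf T}$ and the columns

$$V_j=(\lambda_jI-A_\xi)^{-1}B,\qquad U_j=-(\lambda_jI+A_\xi^{\mathsf T})^{-1}C^{\mathsf T}.$$

The resolvent identity and $Z_\xi(-\bar\lambda_i)=-\bar z_i$ give $-U^{\mathsf H}V=P$, $-U^{\mathsf H}B=\bar z+D_\xi\mathbf 1$ and $CV=(z-D_\xi\mathbf 1)^{\mathsf T}$. Passing to a real basis changes $P$ by a congruence and the reduced model by a similarity. If $k=\deg Z$, then $V$ is invertible and the projection is itself a similarity. The remaining claims follow from Theorem 1. ∎

## 3 Moving spectral zeros and their capacity

Fix a strictly passive function $Z_0=b/a$ of degree $r\ge1$, with $a$ monic and coprime to $b$. Put $D_0=Z_0(\infty)$, $\Xi_0=\Xi(Z_0)$ and $\Psi_0=\Psi_{Z_0}$. We allow a prescribed bound $\xi\le\theta$ on the shifts, where $\theta\in(0,\infty]$, and assume throughout that

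$$\xi_*:=\min\{\theta,\Xi_0\}<2D_0 .\tag{3.1}$$

If $\Xi_0<2D_0$, we may take $\theta=\infty$, so that the shifts are unrestricted. Since $\operatorname{Re}Z_0(\imath\omega)\ge\Xi_0/2$, this is the case as soon as $\operatorname{Re}Z_0(\imath\omega)<D_0$ for some $\omega$. If $\Xi_0=2D_0$, any $\theta<2D_0$ is allowed. All constants below may depend on $Z_0$ and $\theta$.

The polynomial

$$q(s,\xi):=a(s)\,a(-s-\xi)\,\Psi_0(s,\xi)$$

has degree $2r$ in $s$, with leading coefficient $(-1)^r(2D_0-\xi)$. We call its zeros the *nodes* and denote their set by $T(\xi)$. They depend continuously on $\xi\in[0,\xi_*]$. For $\xi<\Xi_0$ they are exactly the zeros of $\Psi_0(\cdot,\xi)$, none is a pole of $Z_0$, and $r$ of them lie on each side of the line $\operatorname{Re}s=-\xi/2$.

Some nodes thus lie in $\mathbb C_-$, where a function of small $H_\infty$ norm can be large. To measure this, put

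$$g(s,p):=\max\Big\{0,\ \log\Big|\frac{s+\bar p}{s-p}\Big|\Big\},\qquad s\in\mathbb C,\ p\in\mathbb C_- .$$

On $\mathbb C_-\times\mathbb C_-$ this is the symmetric Green function. The triangle inequality gives

$$e^{g(s,p)}\le1+\frac{2\min\{|\operatorname{Re}s|,|\operatorname{Re}p|\}}{|s-p|}.\tag{3.2}$$

For a stable $F$ with poles $p_l$, counted with multiplicity, let $g_F(s):=\sum_lg(s,p_l)$. Apply the maximum principle to $F$ in the right half plane and to $F(s)\prod_l(s-p_l)/(s+\bar p_l)$ in $\mathbb C_-$. This yields

$$|F(s)|\le\|F\|\,e^{g_F(s)},\qquad s\in\mathbb C.\tag{3.3}$$

The *Green capacity* $\operatorname{cap}K$ of a compact set $K\subset\mathbb C_-$ is the largest mass of a positive measure $\nu$ on $K$ whose potential $\int g(\cdot,p)\,d\nu(p)$ is at most $1$ everywhere. We recall three standard facts; see [2, Chapter 5] and [12, Section II.5].

- Capacity is finite, monotone and subadditive, and it vanishes on finite sets. The capacities of the closed $\delta$-neighborhoods $K_\delta$ decrease to $\operatorname{cap}K$ as $\delta\downarrow0$.
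- The extremal measure is unique, and its potential equals $1$ in the interior of $K$.
- The number $1/\operatorname{cap}K$ is the minimal energy $\iint g\,d\mu\,d\mu$ of a probability measure $\mu$ on $K$.

For $F\in\mathcal R_n$ and $\gamma>0$, the set $\{g_F\ge\gamma n\}$ is a compact subset of $\mathbb C_-$. Integrating $g_F$ against its extremal measure gives

$$\operatorname{cap}\{g_F\ge\gamma n\}\le1/\gamma .\tag{3.4}$$

**Definition 2.** A compact self-conjugate set $K\subset\mathbb C_-$ is *blocking* if it meets $T(\xi)$ for every $\xi\in[0,\xi_*)$. We put

$$\kappa:=\inf\{\operatorname{cap}K: K\text{ is blocking}\},\qquad \Gamma:=e^{1/\kappa}.$$

A shift $\xi\in[0,\xi_*)$ is called *regular* if its nodes $\tau_1(\xi),\dots,\tau_{2r}(\xi)$ are simple and have nonzero derivatives with respect to $\xi$.

**Lemma 3.** *All but finitely many shifts in $[0,\xi_*)$ are regular, and $1<\Gamma<\infty$.*

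*Proof.* Put $h(s)=Z_0(s)+s$ and $t=-s-\xi$. Then $\Psi_0=h(s)+h(t)$ and $\partial_\xi\Psi_0=-h'(t)$. The equations $h'(t)=0$, $h(s)=-h(t)$ have finitely many solutions. Hence $\partial_\xi\Psi_0$ vanishes at a node for only finitely many shifts.

Suppose that multiple nodes occur for infinitely many shifts. Then the discriminant of $q$ with respect to $s$ vanishes identically, so $q$ has a factor $f^2$ with $f\in\mathbb C[s,\xi]$ of positive degree in $s$. The leading coefficient of $f$ divides $2D_0-\xi$. Thus $f(\cdot,\xi)$ has a root for every $\xi\in[0,\xi_*)$. This root is a node at which $\partial_\xi q$, and hence $\partial_\xi\Psi_0$, vanishes, a contradiction. The implicit function theorem now gives the first claim.

The nodes with $\operatorname{Re}s\le-\xi/2$, taken over all $\xi\in[0,\xi_*]$, form a blocking set. Hence $\kappa<\infty$. Next choose a closed interval $J$ of regular shifts on which all $\tau_j$ are bi-Lipschitz. Any blocking set contains $\tau_j(J')$ for some $j$ and some closed $J'\subset J$ of measure at least $|J|/(2r)$. By (3.2) and the bi-Lipschitz property, the image under $\tau_j$ of Lebesgue measure on $J'$ has a potential bounded independently of $J'$. Hence $\kappa>0$. ∎

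## 4 Hiding the spectral zeros

We now add to $Z_0$ a perturbation that is small on the imaginary axis and large on a blocking set. A function of low degree cannot grow in this way, as the following lemma shows.

**Lemma 4.** *Given $s_0\in\mathbb C$ and $\varrho,\xi_1>0$, there is $L>1$ with the following property. For all $m$, $F\in\mathcal R_m$ and $\xi\in[0,\xi_1]$, there is a radius $x\in[\varrho/2,\varrho]$ such that*

$$|F(s)|,\ |F(-s-\xi)|\le L^m\|F\|\qquad\text{for }|s-s_0|=x.$$

*Proof.* Let $x_l$ be the distances from $s_0$ to the poles of $F(s)$ and of $F(-s-\xi)$. There are at most $2m$ of them. Put $c=2(|s_0|+\varrho+\xi_1)$. By (3.2), both $g_F(s)$ and $g_F(-s-\xi)$ are at most

$$\sum_l\log\big(1+c/|x-x_l|\big)$$

on the circle of radius $x$. The mean of each term over $x\in[\varrho/2,\varrho]$ is bounded independently of $x_l$. Choose an $x$ at which the sum does not exceed its mean, and apply (3.3). ∎

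**Theorem 2.** *Assume (3.1) and let $1<\beta<\Gamma$. There are constants $M>1$ and $n_0$ with the following property. For every $n\ge n_0$ and $0<\varepsilon\le\beta^{-n}$, there is a strictly passive $Z\in\mathcal R_n$ with $\|Z-Z_0\|=\varepsilon$ such that every interpolant $\hat Z$ of $Z$, of any order $k\ge1$ and with any shift $\xi\le\theta$, satisfies*

$$\|Z-\hat Z\|\ \ge\ \big(M^{-k}\beta^n-1\big)\,\varepsilon .\tag{4.1}$$

*Proof.* Throughout, $t$ stands for $-s-\xi$.

*Step 1: the points to be hidden.* Choose a blocking set $K$ with $\operatorname{cap}K<1/\log\beta$. For each $\xi\in[0,\xi_*]$ we select a point $s_\xi\in\mathbb C_-$ and an exponent $j\in\{0,1\}$ such that

$$H_0(s):=\frac{Z_0(t)^j}{\Psi_0(s,\xi)}$$

has a pole at $s_\xi$. There are three cases.

- If $\xi<\xi_*$, take $s_\xi\in K\cap T(\xi)$ and $j=0$.
- If $\xi=\xi_*$ and $\Psi_0(\cdot,\xi_*)$ is not constant, it has a finite zero, because its value at infinity is $2D_0-\xi_*\neq0$. By symmetry it has one with real part at most $-\xi_*/2$. Take this zero and $j=0$.
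- If $\xi=\xi_*$ and $\Psi_0(\cdot,\xi_*)$ is constant, then $Z_0(t)=2D_0-Z_0(s)$. Take a pole of $Z_0$ and $j=1$.

We add $s_{\xi_*}$ and its conjugate to $K$, which does not change the capacity.

*Step 2: the system.* Choose $\delta>0$ with $K_{2\delta}\subset\mathbb C_-$ and $\operatorname{cap}K_{2\delta}<1/\log\beta$. The normalized extremal measure $\mu$ of $K_{2\delta}$ is invariant under conjugation. Its potential on $K_\delta$ is the constant $1/\operatorname{cap}K_{2\delta}>\log\beta$.

Let $N=2\lfloor(n-r)/2\rfloor$. Choose self-conjugate lists $p_1,\dots,p_N\in K_{2\delta}$ whose normalized counting measures converge weakly to $\mu$ as $n\to\infty$. Lower semicontinuity of $g$ gives

$$\liminf_{n\to\infty}\ \min_{s\in K_\delta}\frac1N\sum_{l=1}^Ng(s,p_l)>\log\beta .$$

With $a_0=\min_\omega|a(\imath\omega)|$, define

$$E(s):=\frac{\varepsilon a_0}{a(s)}\prod_{l=1}^N\frac{s+\bar p_l}{s-p_l},\qquad Z:=Z_0+E .$$

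Then $Z\in\mathcal R_n$ and $\|E\|=\varepsilon$. For $n\ge n_0$, the function $Z$ is strictly passive and

$$|E(s)|\ge c_1\beta^n\varepsilon\qquad\text{on }K_\delta,\tag{4.2}$$

where $c_1>0$ is independent of $n$ and $\varepsilon$. Both $1/E$ and $Z/E$ are analytic in $\mathbb C_-$.

*Step 3: an analytic function.* Let $\hat Z$ be an interpolant of order $k$ with shift $\xi\le\theta$. We claim that for $j\in\{0,1\}$ the function

$$H(s):=\frac{Z(s)-\hat Z(s)}{E(s)}\cdot\frac{\hat Z(t)^j}{\Psi_{\hat Z}(s,\xi)}$$

is analytic in $\mathbb C_-$. Its only possible singularities there are the poles of $\hat Z(s)$, the poles of $\hat Z(t)$, and the zeros of $\Psi_{\hat Z}$. By Theorem 1, the first two sets lie on opposite sides of $\operatorname{Re}s=-\xi/2$. Each of these poles is therefore a pole of $\Psi_{\hat Z}$ of the same order, and it cancels in $H$. The zeros of $\Psi_{\hat Z}$ are removable by Lemma 1.

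Put $F=\hat Z-Z_0\in\mathcal R_{k+r}$. Inequality (4.1) follows from the triangle inequality once we show that, for $M$ large enough,

$$\|F\|<M^{-k}\beta^n\varepsilon\tag{4.3}$$

is impossible. Recall that $\beta^n\varepsilon\le1$.

*Step 4: shifts up to and slightly beyond $\xi_*$.* Fix $\xi_0\in[0,\xi_*]$, with its point $s_{\xi_0}$ and exponent $j$. Choose $\varrho\le\delta$ such that $\Psi_0(s,\xi_0)$ and $Z_0(-s-\xi_0)$ have no zeros or poles in $0<|s-s_{\xi_0}|\le\varrho$. Keep $s_{\xi_0}$ and $j$ fixed and let $\xi$ vary in a small open interval around $\xi_0$. By continuity, $\Psi_0(s,\xi)$ and $Z_0(t)$ stay bounded away from $0$ and $\infty$ on the annulus $\varrho/2\le|s-s_{\xi_0}|\le\varrho$. Moreover, $H_0$ has negative winding number on every concentric circle in this annulus.

Finitely many of these intervals cover $[0,\xi_1]$ for some $\xi_1>\xi_*$. Let $\xi\le\xi_1$ and assume (4.3). Lemma 4 gives a circle in the corresponding annulus on which

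$$|F(s)|,\ |F(t)|\le L^{k+r}M^{-k}\beta^n\varepsilon\le \frac{L^{r+1}}{M}\,\beta^n\varepsilon,$$

provided $M\ge L$. Here $L$ depends only on the finite cover. On this circle,

$$\frac{H(s)}{H_0(s)}=\Big(1-\frac{F(s)}{E(s)}\Big)\Big(1+\frac{F(t)}{Z_0(t)}\Big)^{j}\Big(1+\frac{F(s)+F(t)}{\Psi_0(s,\xi)}\Big)^{-1}.$$

The circle lies in $K_\delta$. By (4.2), the three fractions on the right have modulus below $1$ if $M$ is large, uniformly in $n$, $\varepsilon$, $k$ and $\xi$. Thus $H$ has the same negative winding number as $H_0$. This contradicts Step 3.

*Step 5: larger shifts.* Let $\xi>\xi_1$. Then $\theta>\xi_*$, so $\xi_*=\Xi_0$. There is a point in the half plane $\operatorname{Re}s>-\xi_1/2$ at which $Z_0$ is finite and $\operatorname{Re}Z_0<\xi_1/2$. Otherwise $Z_0$ would have no poles in that half plane, and its shifts by any number in $(\Xi_0,\xi_1)$ would be strictly passive.

Hence $\operatorname{Re}Z_0\le\xi_1/2-c_2$ on a fixed closed disc in that half plane, with $c_2>0$. On the same disc $\operatorname{Re}\hat Z\ge\xi/2$, by Theorem 1, so $|F|\ge c_2$ there. Lemma 4, applied to this disc with zero shift, gives $\|F\|\ge c_2L^{-k-r}$ for a fixed $L$. This contradicts (4.3) for large $M$. ∎

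**Corollary 4.1.** *For the systems of Theorem 2, the passive model $Z_0$ of order $r$ has error $\varepsilon$. Every interpolant with shift at most $\theta$ and error at most $\varepsilon$ has order*

$$k\ge\frac{n\log\beta-\log2}{\log M}.$$

*For $\varepsilon=\beta^{-n}$ and any fixed order, the errors of all interpolants with shift at most $\theta$ stay bounded away from zero as $n\to\infty$.*

For comparison, all Hankel singular values of $Z$ after the $r$th are at most $\varepsilon$. Balanced truncation to order $r$ therefore has error at most $2(n-r)\varepsilon$ for large $n$ [7].

**Remark 1.** These systems are robustly passive. By (3.2), $|E(s)|=O(\beta^{-n}e^{O(xn)})$ on $\operatorname{Re}s\ge-x$ for small $x>0$. For a sufficiently small fixed $x<\Xi_0/2$ this tends to zero, so $\Xi(Z)\ge2x$ for all large $n$.

**Remark 2.** The lower bound carries over to any number $m$ of ports. For $\operatorname{diag}(Z,D_0I_{m-1})$, the last block row of the deflating subspace equation forces the additional rows of $W$ to vanish. The interpolants are therefore $\operatorname{diag}(\hat Z,D_0I_{m-1})$.

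## 5 Choosing the shift

We now show that the rate $\Gamma$ in Theorem 2 cannot be increased. By (3.4), there is a shift at whose nodes $g_Z$ is at most about $n/\kappa$. To apply Rouché's theorem we need such a bound on discs around the nodes. We obtain it by moving the shift slightly.

**Lemma 5.** *Let $p\in\mathbb C_-$, $s_0\in\mathbb C$ and $d=|s_0-p|>0$. Then*

$$g(s,p)-g(s_0,p)\le4|s-s_0|/d\qquad\text{for }|s-s_0|\le d/2.\tag{5.1}$$

*Suppose further that $\tau:[0,x_0]\to\mathbb C$ satisfies $\tau(0)=s_0$ and $L^{-1}|x-x'|\le|\tau(x)-\tau(x')|\le L|x-x'|$. Then*

$$\int_0^{x_0}\big(g(\tau(x),p)-g(s_0,p)\big)_+\frac{dx}{x}\le15L^2 .\tag{5.2}$$

*Proof.* The function $g(\cdot,p)$ is continuous away from $p$ and vanishes in the closed right half plane. In $\mathbb C_-$ its gradient has length at most $2/|s-p|$. This proves (5.1).

Put $\alpha=|\operatorname{Re}p|$. Since $|s_0+\bar p|\ge2\alpha-d$, we have $e^{g(s_0,p)}\ge\max\{1,\alpha/d\}$. With (3.2), this gives

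$$g(s,p)-g(s_0,p)\le\log\big(1+2d/|s-p|\big)\qquad\text{for all }s.\tag{5.3}$$

The range $x\le d/(2L)$ contributes at most $2$ to (5.2), by (5.1). For $x\ge2Ld$ we have $|\tau(x)-p|\ge x/(2L)$, so this range also contributes at most $2$, by (5.3).

Finally, let $x_p$ minimize $|\tau(x)-p|$. Then $|\tau(x)-p|\ge|x-x_p|/(2L)$. The remaining range has length at most $2Ld$, so by (5.3) it contributes at most

$$\frac{2L}{d}\cdot2\int_0^{Ld}\log\Big(1+\frac{4Ld}{y}\Big)dy\le11L^2 .$$

The three contributions sum to at most $15L^2$, since $L\ge1$. ∎

**Lemma 6.** *Let $\gamma>1/\kappa$. There are a compact set $\mathcal I$ of regular shifts and a constant $c>0$ with the following property. For every $n\ge1$ and $Z\in\mathcal R_n$, there is a set of shifts $\xi\in\mathcal I$, of Lebesgue measure at least $c$, for which*

$$g_Z(s)\le\gamma n+2\qquad\text{whenever }\operatorname{dist}(s,T(\xi))\le c/n^2 .\tag{5.4}$$

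*Proof.* Choose $\delta\in(0,\gamma)$ such that $\gamma_1:=\gamma-\delta$ satisfies $1/\gamma_1+\delta<\kappa$. Let $\mathcal N$ be the finite set consisting of $\xi_*$ and the non-regular shifts. Each $T(\xi)$ with $\xi\in\mathcal N$ has points in $\mathbb C_-$. Let $K'\subset\mathbb C_-$ be a compact self-conjugate neighborhood of all these points with $\operatorname{cap}K'<\delta$. By continuity of the nodes, there is $\zeta>0$ such that $T(\xi)$ meets $K'$ whenever $\operatorname{dist}(\xi,\mathcal N)<2\zeta$. Put

$$\mathcal I:=\{\xi\in[0,\xi_*]:\operatorname{dist}(\xi,\mathcal N)\ge\zeta\}.$$

By compactness there are $x_0\in(0,\zeta]$ and $L\ge1$ such that all node branches are $L$-bi-Lipschitz on every subinterval of $\mathcal I$ of length $x_0$. None of these choices depends on $Z$ or $n$.

By (3.4), the set $\{g_Z\ge\gamma_1n\}\cup K'$ has capacity below $\kappa$, so it is not blocking. It therefore misses $T(\xi_0)$ for some $\xi_0\in[0,\xi_*)$. For this shift, $[\xi_0,\xi_0+x_0]\subset\mathcal I$ and $g_Z<\gamma_1n$ on $T(\xi_0)$. Summing (5.2) over the poles of $Z$ and the $2r$ branches gives

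$$\int_0^{x_0}\sum_{j=1}^{2r}\big(g_Z(\tau_j(\xi_0+x))-g_Z(\tau_j(\xi_0))\big)_+\frac{dx}x\le30rL^2n .$$

The set where the sum exceeds $\delta n$ has $dx/x$-measure at most $30rL^2/\delta$. Put $x_1=x_0\exp(-1-30rL^2/\delta)$. The complement of that set in $[x_1,x_0]$ has $dx/x$-measure at least $1$, and so Lebesgue measure at least $x_1$. For $x$ in this complement, $g_Z\le\gamma n$ on $T(\xi_0+x)$.

Now discard those $x$ for which a node is within $d:=x_1/(8rLn)$ of a pole of $Z$. Each pair of a branch and a pole removes measure at most $2Ld$, so measure at least $x_1/2$ remains. For the remaining $x$, (5.1) shows that $g_Z$ increases by at most $2$ within distance $d/(2n)$ of each node. The lemma follows with $c=x_1/(16rL)$. ∎

We also use the fact that the coefficients of $Z_0$ are stably determined by its values on the imaginary axis.

**Lemma 7.** *If $Y\in\mathcal R_r$ and $\varepsilon=\|Y-Z_0\|$ is small enough, then $Y$ has degree $r$. Written with a monic denominator, its coefficients differ from those of $Z_0$ by $O(\varepsilon)$.*

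*Proof.* Write $Y=b_1/a_1$ with a coefficient vector of unit length. On the imaginary axis $|b_1a-ba_1|\le\varepsilon|aa_1|$, so the polynomial $b_1a-ba_1$ has coefficients $O(\varepsilon)$. On pairs of polynomials of degree at most $r$, the kernel of the linear map $(a_1,b_1)\mapsto b_1a-ba_1$ is spanned by $(a,b)$. Thus $(a_1,b_1)$ is within $O(\varepsilon)$ of a multiple of $(a,b)$. Coprimality persists under small perturbations. ∎

**Theorem 3.** *Assume (3.1) and let $\beta>\Gamma$. There is a constant $M$ with the following property. Let $Z$ be stable of degree $n>r$, with $\|Z-Z_0\|\le\beta^{-n}/M$. Then there is a set of shifts in $[0,\xi_*)$, of Lebesgue measure at least $1/M$, for each of which $Z$ has an interpolant $\hat Z$ of order $r$ with*

$$\|Z-\hat Z\|\le M\beta^n\,d_r(Z).$$

*Proof.* Choose $\gamma$ with $1/\kappa<\gamma<\log\beta$, and let $\xi\in\mathcal I$ satisfy (5.4). The implied constants below are independent of $n$, $Z$, $\xi$ and $M$, and $M$ is taken large enough.

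Put $\varepsilon=\|Z-Z_0\|$. Since $\deg Z>r$, we have $d_r(Z)>0$ [7]. Hence there is $Y\in\mathcal R_r$ with

$$0<\varepsilon_1:=\|Z-Y\|\le\min\{\varepsilon,\,2d_r(Z)\}.$$

Then $\|Y-Z_0\|\le2\varepsilon$, so Lemma 7 applies to $Y$.

The nodes $\tau_j=\tau_j(\xi)$ are simple on the compact set $\mathcal I$. After decreasing $c$ once and for all, we may therefore assume that the discs of radius $c$ around them are disjoint. We may also assume that they keep a fixed distance from the poles of $Z_0$ and from the line $\operatorname{Re}s=-\xi/2$, and that on each disc $\partial_s\Psi_0$ differs from its central value by at most half the modulus of that value. By Lemma 7, $\Psi_Y(\cdot,\xi)$ then has exactly one zero $y_j=\tau_j+O(\varepsilon)$ in the $j$th disc. On this disc,

$$|\Psi_Y(s,\xi)|\ge c_1|s-y_j|,\qquad Y'(s)=O(1),\qquad g_Y(s)=O(1),$$

with a fixed $c_1>0$.

Let $\Delta_j$ be the closed disc of radius $c/n^2$ around $\tau_j$. By (3.3) and (5.4), there is a constant $c_2\ge1$ such that

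$$|Z-Y|\le\eta:=c_2e^{\gamma n}\varepsilon_1\qquad\text{on }\textstyle\bigcup_j\Delta_j .$$

This union is invariant under $s\mapsto-s-\xi$, so $|\Psi_Z-\Psi_Y|\le2\eta$ on it. Since $e^\gamma<\beta$, both $n^2\eta$ and $n^2\varepsilon$ are $O(1/M)$. Hence the circle $|s-y_j|=3\eta/c_1$ lies in $\Delta_j$. By Rouché's theorem, $\Psi_Z(\cdot,\xi)$ has exactly one zero $s_j$ inside it. These zeros form a self-conjugate set, and

$$s_j-y_j=O(\eta),\qquad Z(s_j)-Y(y_j)=O(\eta),\qquad Z(\infty)-Y(\infty)=O(\eta).\tag{5.5}$$

Select the $r$ points $s_j$ to the right of $\operatorname{Re}s=-\xi/2$. They give the data

$$\lambda_j=s_j+\tfrac\xi2,\qquad z_j=Z(s_j)-\tfrac\xi2,\qquad D_\xi=Z(\infty)-\tfrac\xi2$$

for Lemma 2. Form the corresponding data for $Y$ from the $y_j$, and for $Z_0$ from the $\tau_j$.

As $\xi$ ranges over $\mathcal I$, the data of $Z_0$ range over a compact set. On this set $\operatorname{Re}\lambda_j>0$, $D_\xi>0$, $P\succ0$, and $\Lambda-v\mathbf 1^{\mathsf T}$ has its spectrum in $\mathbb C_-$. These properties persist on a fixed neighborhood, on which (2.2) is a Lipschitz map from the data to $H_\infty$. The data of $Z$ and of $Y$ lie in this neighborhood when $M$ is large.

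By Lemma 2, the data of $Z$ define an interpolant $\hat Z$ of order $r$, while the data of $Y$ reproduce $Y$. The maximum principle and (5.5) give

$$\|\hat Z-Y\|\le\|\hat Z_\xi-Y_\xi\|=O(\eta).$$

Therefore $\|Z-\hat Z\|\le\varepsilon_1+O(\eta)=O(\beta^nd_r(Z))$. Lemma 6 gives the claim about the measure. ∎

The two theorems determine the worst-case loss. Define

$$Q_n:=\lim_{\varepsilon\downarrow0}\ \sup_{\substack{Z\in\mathcal R_n\setminus\mathcal R_r\\ \|Z-Z_0\|\le\varepsilon}}\ \inf_{\hat Z}\ \frac{\|Z-\hat Z\|}{d_r(Z)},$$

where the infimum is over all interpolants of order $r$ with shift at most $\theta$.

**Corollary 5.1.** *Under (3.1), $\lim_{n\to\infty}Q_n^{1/n}=\Gamma$.*

*Proof.* Theorem 3 gives $Q_n\le M\beta^n$ for every $\beta>\Gamma$. For $1<\beta<\Gamma$ and large $n$, the systems of Theorem 2 have degree greater than $r$ and satisfy $d_r(Z)\le\varepsilon$. Hence $Q_n\ge M^{-r}\beta^n-1$. ∎

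## 6 Examples

### 6.1 RL circuit

A resistor in series with a parallel resistor–inductor pair, with suitable element values, has the impedance

$$Z_0(s)=D_0-\frac{\alpha^2}{s+D_0},\qquad0<\alpha<D_0 .\tag{6.1}$$

Shifting replaces $D_0$ by $D_0-\xi/2$. Hence $\Xi_0=2(D_0-\alpha)<2D_0$, and we may take $\theta=\infty$. Let $\mathbf K(\ell)$ denote the complete elliptic integral of the first kind with modulus $\ell$.

**Theorem 4.** *For the function (6.1) and unrestricted shifts,*

$$\Gamma=\exp\Big(\pi\,\frac{\mathbf K(\ell)}{\mathbf K(\sqrt{1-\ell^2})}\Big),\qquad \ell=\sqrt{\frac{D_0-\alpha}{D_0+\alpha}} .$$

*Proof.* The two nodes $s$ and $t=-s-\xi$ satisfy $(s+D_0)(t+D_0)=\alpha^2$, that is, $s=-Z_0(t)$. As $\xi$ runs through $[0,\Xi_0]$, the left node sweeps the interval

$$J=\big[-\sqrt{D_0^2-\alpha^2},\ -(D_0-\alpha)\big],$$

while the right node is at least $-(D_0-\alpha)$. Thus $J$ is blocking.

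To see that no blocking set has smaller capacity, define $\phi$ on $J_1=[-\sqrt{D_0^2-\alpha^2},0)$ by $\phi(t)=t$ on $J$ and $\phi(t)=-Z_0(t)$ elsewhere. This map is continuous, with $|\phi'|\le1$ and $|\phi(t)|\ge|t|$. It is therefore $1$-Lipschitz in the coordinate $\log|t|$. For negative $s$ and $p$ we have

$$g(s,p)=\log\coth\big(\tfrac12|\log(s/p)|\big),$$

so $g(\phi(s),\phi(p))\ge g(s,p)$.

If $K$ is blocking, the compact set $\phi(K\cap J_1)$ contains $J$. Every probability measure on $J$ is then the image under $\phi$ of a probability measure on $K\cap J_1$, whose energy is no larger. Hence $\operatorname{cap}K\ge\operatorname{cap}J$, and $\kappa=\operatorname{cap}J$.

By reflection, $\operatorname{cap}J$ is twice the capacity of the condenser $(J,-J)$. The endpoints of $J$ have ratio $\ell$. The classical formula for this condenser [3, (3.2)] gives $1/\operatorname{cap}J=\pi\mathbf K(\ell)/\mathbf K(\sqrt{1-\ell^2})$. ∎

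As $\alpha/D_0$ varies, $\Gamma$ takes every value in $(1,\infty)$. For $D_0=3/2$ and $\alpha=1/2$ we have $\ell=1/\sqrt2$, so

$$Z_0(s)=\frac{3s+4}{2s+3},\qquad\Gamma=e^\pi=23.14\ldots$$

For all large $n$, there is thus a strictly passive system of degree at most $n$, at distance $23^{-n}$ from this circuit, whose first order interpolants all have an error above a fixed positive constant. On the other hand, every stable system of degree $n$ within $24^{-n}$ of the circuit has a first order interpolant with exponentially small error. This follows from Theorem 3 with $\beta=23.5$.

### 6.2 Restricted shifts

Theorem 3 lets the shift vary over an interval, and it allows shifts beyond $\Xi(Z)$. The following examples show that the loss can be unbounded at a fixed degree if either freedom is removed.

First prescribe finitely many shifts $\xi_1,\dots,\xi_N\in[0,\Xi_0)$. Choose nodes $s_i\in T(\xi_i)\cap\mathbb C_-$ and put

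$$Z=Z_0+\varepsilon f,\qquad f(s)=\prod_{i=1}^N\frac{(s+s_i)(s+\bar s_i)}{(s-s_i)(s-\bar s_i)} .$$

Then $Z\in\mathcal R_{r+2N}$, $d_r(Z)\le\varepsilon$, and $Z$ is strictly passive for small $\varepsilon$.

Suppose that, along a sequence $\varepsilon\to0$, there are interpolants of order $r$ with shift $\xi_i$ and error $O(\varepsilon)$. By Lemma 7, $\hat Z-Z_0=O(\varepsilon)$ uniformly near $s_i$ and near $-s_i-\xi_i$. By Hurwitz's theorem, $\Psi_{\hat Z}$ has a zero $s_\varepsilon\to s_i$. Lemma 1 gives $Z(s_\varepsilon)=\hat Z(s_\varepsilon)$, and so $f(s_\varepsilon)=O(1)$. This is impossible, since $f$ has a pole at $s_i$. The best error at order $r$ over these shifts, divided by $d_r(Z)$, therefore tends to infinity.

Next take $N=1$ and $\xi_1=0$, and multiply $f$ by $(s-\varepsilon)/(s+\varepsilon)$. Then $Z\in\mathcal R_{r+3}$ has a pole at $-\varepsilon$, so $\Xi(Z)\le2\varepsilon$. All shifts in $[0,\Xi(Z))$ tend to zero, and the additional factor tends to $1$ near $s_1$. The same argument shows that the loss over all these shifts is unbounded. The extension to non-passive shifted systems in [4] is thus essential for Theorem 3.

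## 7 Concluding remarks

For scalar systems near a strictly passive $Z_0$ satisfying (3.1), we determined the exponential rate at which the best parameterized interpolant can fall behind the best reduced model of order $\deg Z_0$. The rate is governed by the smallest Green capacity of a set that contains a node for every shift. No rule for selecting the shift or the spectral zeros can improve it, and by (4.1) neither can raising the order to $o(n)$. A set of shifts whose measure is bounded below attains any larger rate.

The upper bound is local, and it asserts only that a good selection exists. We have not shown that Cholesky pivoting finds it. We have also not determined the rate for general multiport systems, or for unrestricted shifts when $\Xi_0=2D_0$.

## References

[1] A. C. Antoulas. A new result on passivity preserving model reduction. *Systems Control Lett.* 54 (2005), 361–374.

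[2] D. H. Armitage and S. J. Gardiner. *Classical Potential Theory*. Springer, 2001.

[3] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38 (2017), 1227–1248. Numbering as in arXiv:1609.09494.

[4] P. Benner, P. Goyal and P. Van Dooren. Parameterized interpolation of passive systems. *SIAM J. Matrix Anal. Appl.* 45 (2024), 1035–1053. Numbering as in arXiv:2308.03500.

[5] T. Breiten and B. Unger. Passivity preserving model reduction via spectral factorization. *Automatica* 142 (2022), 110368.

[6] G. Fanizza, J. Karlsson, A. Lindquist and R. Nagamune. Passivity-preserving model reduction by analytic interpolation. *Linear Algebra Appl.* 425 (2007), 608–633.

[7] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Internat. J. Control* 39 (1984), 1115–1193.

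[8] A. A. Gonchar. Zolotarev problems connected with rational functions. *Math. USSR-Sb.* 7 (1969), 623–635.

[9] C. Guiver and M. R. Opmeer. Error bounds in the gap metric for dissipative balanced approximations. *Linear Algebra Appl.* 439 (2013), 3659–3698.

[10] R. Ionutiu, J. Rommes and A. C. Antoulas. Passivity-preserving model reduction using dominant spectral-zero interpolation. *IEEE Trans. Comput.-Aided Design Integr. Circuits Syst.* 27 (2008), 2250–2263.

[11] V. Mehrmann and P. Van Dooren. Optimal robustness of port-Hamiltonian systems. *SIAM J. Matrix Anal. Appl.* 41 (2020), 134–151.

[12] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[13] D. C. Sorensen. Passivity preserving model reduction via interpolation of spectral zeros. *Systems Control Lett.* 54 (2005), 347–360.
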